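# Sharp Recovery Thresholds for Fine-Tuning One or Two Layers of a Linear Generator in Missing Data Imputation

Claude

*Autonomous unpublished manuscript*

***Abstract*—GANImputer imputes missing data by fitting a generator and its latent variables jointly under weight decay, and it confines this fine-tuning to the last two layers. We determine how far that choice can be improved when the generator is linear and the data form a tall Gaussian matrix of rank $k$ whose missing rate tends to one. Suppose that a row has $\alpha k$ observed entries on average. Every method needs $\alpha\ge1$. With $L$ sufficiently wide tuned layers, we prove that all global minimizers have non-vanishing error when $1<\alpha<\alpha_L$, for an explicit constant $\alpha_L$. For $L=1,2$ this bound is sharp: above it, the error vanishes if the weight decay is small and the singular values of the output are capped. The two thresholds are $\alpha_1=2$ and $\alpha_2=1.01575\ldots$. In this model, the second tuned layer therefore almost halves the required number of observations, and further layers can save less than 1.6%. Equivalently, $\alpha_2$ is the exact phase transition of nonconvex Schatten-2/3 matrix completion in this regime.**

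***Index Terms*—Missing data, imputation, weight decay, matrix completion, phase transition**

## I. Introduction

Latent variable models are a standard tool for filling in incomplete data. One chooses a generator, finds a latent vector that reproduces the observed part of each sample, and reads off the remaining entries. Deep matrix factorization [2] and generative latent optimization [3] train the generator together with the latent vectors.

GANImputer [1] works in three stages. Stage I trains a generator adversarially, Stage II fits the latent variables, and Stage III optimizes both under weight decay. Its authors argue that Stage III only has to update two layers. Their generalization bound does not address this choice, because it says nothing about which solution the weight decay selects. A wide generator can fit the observed entries in many ways, and the cheapest fit may be wrong.

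We study this question for linear generators, tall Gaussian data of rank $k$, and a missing rate that tends to one. There are two results.

- **A lower bound at every depth.** For $L$ sufficiently wide tuned layers, we construct a wrong completion that is cheaper than the truth whenever rows have fewer than $\alpha_Lk$ observed entries on average. Since $\alpha_L>1$, minimizing the Stage III objective can fail at sampling rates where Stage II with the true generator succeeds.
- **Optimality of the construction for $L=1,2$.** Above $\alpha_Lk$ entries per row and for small weight decay, every global minimizer has vanishing error after its singular values are capped. The case $L=2$, which is the one proposed in [1], is nonconvex and is our main result.

Section II reviews earlier work, and Section III describes the model. Section IV states the theorem, Section V evaluates the thresholds, and Section VI concludes. The proof is in the Appendix.

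## II. Related Work

Weight decay on a product of linear factors is equivalent to a Schatten quasi-norm penalty [4]. One tuned layer gives the nuclear norm. Its guarantees for matrix completion begin with Candès and Recht [5], and recent work obtains the optimal order of the sample size [6], [7]. Exact constants are known for Gaussian measurements [8], [9]. Our value $\alpha_1=2$ agrees with the tall, low-rank limit of that theory, and we include it for comparison.

For nonconvex Schatten penalties, Oymak et al. [10] gave null space conditions, and Ledent and Alves [11] proved sample complexity bounds up to logarithmic factors. Kümmerle and Mayrink Verdun [12] observed that a reweighted least-squares method succeeds very near the information limit, and proved local convergence. For sparse vectors, Zheng et al. [13] studied $\ell_q$ phase transitions through message passing and the replica method. We know of no earlier proof of an exact threshold for the global minimizer of a nonconvex Schatten penalty. Tall matrices are also studied in [14], where the aim is to recover the singular vectors on the short side.

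Our lower bound uses a standard random projection calculation [15], [16]. The converse must handle arbitrary generators, to which that calculation does not apply, so we prove a substitute (Lemma 1). Part (i) of that lemma is a coordinatewise form of the conservation law for kernel regression [17]. We also use the submodularity of trace functions [18].

## III. Fine-Tuning a Linear Generator

### A. Data

Let $X=Z_\star A^\top\in\mathbb R^{n\times d}$, with rows $x_i=Az_i$. The entries of $Z_\star\in\mathbb R^{n\times k}$ are $\mathcal N(0,1)$, and those of $A\in\mathbb R^{d\times k}$ are $\mathcal N(0,1/d)$. The mask $M$ has Bernoulli entries with observation probability $p=\alpha k/d$. All these variables are independent. We write $S_i$ for the set of observed indices in row $i$.

The number $\alpha$ is fixed, and

$$k\to\infty,\qquad d/k\to\infty,\qquad \log d=o(k),\qquad n\ge d^4. \tag{1}$$

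The $k$ nonzero singular values of $X$ are then $(1+o(1))\sqrt n$. We measure error by

$$\operatorname{err}(\hat X)=\|\hat X-X\|_F^2/(nk).$$

If $A$ is known, least squares recovers every row with $|S_i|\ge k$. Thus Stage II with the true generator succeeds for $\alpha>1$. For $\alpha<1$, about $(1-\alpha)k$ Gaussian directions of each $z_i$ remain undetermined, so no method succeeds.

### B. Objective

With $L$ tuned linear layers, Stage III [1, Eq. (12)] minimizes

$$\frac1n\big\|(X-\hat X)\odot M\big\|_F^2+\lambda\Big(\|Z\|_F^2+\sum_{l=1}^L\|W_l\|_F^2\Big),\qquad \hat X=ZW_1^\top\cdots W_L^\top. \tag{2}$$

Any frozen layers that precede $W_1$ are taken to be isometries and are omitted. Let $h$ be the smallest of the latent dimension and the hidden widths. Put

$$\beta=\frac1L,\qquad \gamma=\frac1{L+1},\qquad \Phi(\hat X)=\operatorname{tr}\big(\hat X^\top\hat X/n\big)^\gamma.$$

We use the following known fact [4]. For every product $Y=Y_0Y_1\cdots Y_L$,

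$$(L+1)\operatorname{tr}(Y^\top Y)^\gamma\le\sum_{l=0}^L\|Y_l\|_F^2, \tag{3}$$

and equality can be attained if the inner dimensions are at least $\operatorname{rank}Y$. Hence (2) amounts to using the penalty $(L+1)\lambda n^\gamma\Phi(\hat X)$ over matrices of rank at most $h$.

Finally, $\operatorname{cap}(\hat X)$ is obtained by lowering every singular value of $\hat X$ that exceeds $2\sqrt n$ to $2\sqrt n$. With probability tending to one, this operation leaves $X$ unchanged.

## IV. Theoretical Analysis

Let $c_L=\inf_{s>0}s^{\beta-1}(1+s)$, so that $c_1=1$ and $c_L=L(L-1)^{\beta-1}$ for $L\ge2$. Define

$$\alpha_L=\sup_{0<u<1}\left\{u+\frac{1-u^\beta}{c_L(1-u)^\beta}\right\}. \tag{4}$$

Taking $u$ near one shows that $\alpha_L>1$. In particular,

$$\alpha_1=2,\qquad \alpha_2=\max_{0\le t\le1}\left\{t^2+\frac12\sqrt{\frac{1-t}{1+t}}\right\}=1.01575\ldots.$$

**Theorem 1.** *Fix $L\ge1$ and $\alpha>1$, and consider the model of Section III under (1).*

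*(a) Suppose $\alpha<\alpha_L$. There are constants $c,C>0$, depending only on $\alpha$ and $L$, with the following property. If $h\ge Ck$, then with probability tending to one, for all $\lambda>0$, every global minimizer of (2) satisfies*

$$\operatorname{err}(\hat X)\ge c\qquad\text{and}\qquad\operatorname{err}(\operatorname{cap}\hat X)\ge c.$$

*For $L=2$ one can take $C=1.07$.*

*(b) Suppose $L\in\{1,2\}$, $\alpha>\alpha_L$, $h\ge k$, and $0<\lambda=o(pn^{-\gamma})$. Then $\operatorname{err}(\operatorname{cap}\hat X)\to0$ in probability, uniformly over the global minimizers of (2).*

The construction in (a) shrinks the true generator and adds weak random features, which absorb the resulting misfit on the observed entries. The error lies in the missing entries. Indeed, comparison with $\hat X=0$ shows that the observed entries contribute only $O(p)$ to $\operatorname{err}(\hat X)$.

Part (b) shows that, for $L\le2$, no other choice of features raises the threshold. This includes features that depend on the data, concentrate on a few columns, or have many different scales. The cap is used because our estimates have precision $o(k)$ and do not exclude $o(k)$ large singular values.

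## V. Numerical Results

Table I evaluates formula (4). It involves no simulation.

TABLE I: Required observed entries per row, divided by $k$.

| Tuned layers $L$ | Schatten exponent | $\alpha_L$ | Status |
|---|---|---|---|
| 1 | 1 | 2 | sharp |
| 2 | 2/3 | 1.01575 | sharp |
| 3 | 1/2 | 1.00081 | lower bound |
| 4 | 2/5 | 1.00004 | lower bound |

Every method needs $\alpha\ge1$. Therefore no method saves more than a fraction $1-1/\alpha_2<1.6\%$ of the observations that two-layer fine-tuning needs in this model.

## VI. Conclusions

For linear generators and tall Gaussian low-rank data, we found the exact recovery thresholds of one-layer and two-layer fine-tuning. They support the choice of two layers in [1], although no fixed depth reaches the information limit when the generator is wide.

The results concern global minimizers and make no claim about gradient descent or nonlinear activations. We have not proved that (4) is sharp for $L\ge3$, or that the cap can be removed from part (b).

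## APPENDIX: PROOF FOR THEOREM 1

Write $P=AA^\top$. Standard Gaussian concentration [19] shows that, with probability tending to one, $\|Z_\star^\top Z_\star/n-I\|=o(1)$ and

$$\|A^\top A-I\|=o(1),\qquad \max_{i,j}\Big|\frac dkP_{ij}-\delta_{ij}\Big|=o(1). \tag{5}$$

Here $\|\cdot\|$ is the spectral norm. In particular, $\Phi(X)=k+o(k)$.

### A. Proof of Part (a)

Since $\alpha<\alpha_L$, we can fix $u\in(0,1)$ and $s>0$ such that

$$\tau:=u^\beta+s^{\beta-1}(1+s)(\alpha-u)(1-u)^\beta<1.$$

Let $r=\lceil k(\alpha-u)(1+s)/s\rceil$, and assume $h\ge k+r$. For $L=2$ take $s=1$ and the maximizer $u=0.9839\ldots$ of (4). This gives $k+r\le1.07k$ for large $k$.

Let $A'\in\mathbb R^{d\times r}$ have independent $\mathcal N(0,1/d)$ entries. Define

$$\Lambda=\operatorname{diag}\big(uI_k,\ s(1-u)I_r\big),\qquad F=[A,A']\Lambda^{1/2}.$$

Since $\|[A,A']\|\to1$, we have $\operatorname{tr}(F^\top F)^\beta\le(\tau+o(1))k$.

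We can write $x_i=F\zeta_i$ with $\zeta_i=(z_i/\sqrt u,0)$. Let $\Pi^{(i)}$ be the orthogonal projection onto the span of the rows of $F$ indexed by $S_i$. The matrix $\tilde X$ with rows $F\Pi^{(i)}\zeta_i$ agrees with $X$ on every observed entry.

To compute the cost of its latent variables, fix a row and drop the index $i$. Let $f_l$ be the columns of $\sqrt{d/k}\,[A,A']$, restricted to $S$. Put $Q=\sum_l\Lambda_{ll}f_lf_l^\top$ and $Q_l=Q-\Lambda_{ll}f_lf_l^\top$. We have $|S|/k\to\alpha<\lim(k+r)/k$. Hence all $\|Q_l^{-1}\|$ are bounded with probability tending to one. The Sherman–Morrison formula gives

$$\Pi_{ll}=\frac{\Lambda_{ll}q_l}{1+\Lambda_{ll}q_l},\qquad q_l=f_l^\top Q_l^{-1}f_l.$$

The vector $f_l$ is independent of $Q_l$, and $|\operatorname{tr}Q_l^{-1}-\operatorname{tr}Q^{-1}|\le\|Q_l^{-1}\|$. Concentration of Gaussian quadratic forms therefore gives $q_l=q+o(1)$ uniformly in $l$, where $q=\operatorname{tr}Q^{-1}/k$. Since $\operatorname{tr}\Pi=|S|$,

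$$\frac{uq}{1+uq}+\frac rk\,\frac{s(1-u)q}{1+s(1-u)q}=\alpha+o(1).$$

The left side is strictly increasing in $q$ and tends to $\alpha$ at $q=1/(1-u)$. So $q\to1/(1-u)$, and $k^{-1}\sum_{l\le k}\Pi_{ll}\to u$ in probability.

As $z$ is independent of $\Pi$, we obtain $\|\Pi\zeta\|^2/k\to1$ in probability. The bound $\|\Pi\zeta\|^2\le\|z\|^2/u$ upgrades this to convergence in $L^1$. The average over the rows thus also converges to one.

Split $F$ into $L$ balanced factors and apply (3). This yields

$$(L+1)\Phi(\tilde X)\le(1+L\tau+o(1))k.$$

The matrix $\tilde X$ has zero training error. Consequently, for every $\lambda>0$ and every global minimizer,

$$\Phi(\operatorname{cap}\hat X)\le\Phi(\hat X)\le\Phi(\tilde X)\le(1-c')k$$

for some constant $c'>0$.

On the other hand, let $Y$ be any matrix and let $s_l$ be the singular values of $Y/\sqrt n$. Since $s_l^{2\gamma}\ge1-|s_l-1|$, the inequalities of Mirsky and Cauchy–Schwarz give

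$$\Phi(Y)\ge k\big(1-\sqrt{\operatorname{err}(Y)}-o(1)\big).$$

Applying this to $\hat X$ and $\operatorname{cap}\hat X$ proves (a). ∎

### B. Subsampling an Arbitrary Generator

From now on $L\in\{1,2\}$, and we condition on a matrix $A$ that satisfies (5). Fix $\epsilon\in(0,1)$. Let $S\subset[d]$ contain each index independently with probability $p$.

For a $d\times d$ matrix $\Sigma\succeq0$, put $K=\Sigma+\epsilon pI$. Let $R_S=R_S(\Sigma)$ be the inverse of $K_{SS}$, padded with zeros. Define

$$R=\mathbb ER_S,\qquad T=R^{-1},\qquad \Theta=T-\Sigma,\qquad N(\Sigma)=\operatorname{tr}(PR).$$

The matrix $\Sigma$ will be the Gram matrix of a generator. Then $N(\Sigma)$ is the expected cost of fitting a row. The next lemma compares $\Theta^{-1}$ with a diagonal matrix.

**Lemma 1.** *Suppose $\operatorname{tr}\Sigma^\beta\le2k$ and $\|\Sigma\|\le\epsilon^{-8}$. For large $k$, there is a diagonal matrix $D$ with $0\prec\Theta^{-1}\preceq D\preceq(2/\epsilon)I$ such that:*

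*(i) $(R\Sigma)_{jj}\ge p(1-\epsilon D_{jj})$ for all $j$;*

*(ii) $p\operatorname{tr}D^{-1}\le\operatorname{tr}(\Sigma-\Sigma R\Sigma)+\epsilon\alpha k+o(k)$;*

*(iii) $\operatorname{tr}\big(Pf(\Theta^{-1})\big)=\frac kd\operatorname{tr}f(D)+o(k)$ for each fixed continuous $f$ on $[0,2/\epsilon]$.*

*The error terms are uniform in $\Sigma$.*

*Proof.* Constants in this proof may depend on $\epsilon$ and $\alpha$. The hypotheses give $\|K\|=O(1)$, $\operatorname{tr}K=O(k)$ and $\|K\|_F^2=O(k)$.

*Step 1: exact identities.* Let $V=K-KR_SK$. This is the covariance of an $\mathcal N(0,K)$ vector conditioned on its coordinates in $S$. It satisfies $0\preceq V\preceq K$, and its block on $S^c$ is at least $\epsilon pI$.

Put $\theta=p/(1-p)$. Let $\Omega=\operatorname{diag}(\omega)$, where $\omega_j=\theta/V_{jj}$ for $j\notin S$ and $\omega_j=0$ for $j\in S$. Thus $0\le\omega_j\le1/(\epsilon(1-p))$.

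For distinct $i,j\in S$, let $V'$ and $V''$ be the conditional covariances for $S\setminus\{j\}$ and $S\setminus\{i,j\}$. Block inversion gives

$$(R_SK)_{jl}=\frac{V'_{jl}}{V'_{jj}},\qquad (R_S)_{jj}=\frac1{V'_{jj}},\qquad (R_S)_{ij}=\frac{-V''_{ij}}{V''_{ii}V''_{jj}-(V''_{ij})^2}.$$

Adding an index to a set multiplies its probability by $\theta$. Taking expectations, we get

$$KRK=K-\mathbb EV,\qquad RK=\mathbb E[\Omega V],\qquad R_{jj}=\mathbb E\omega_j, \tag{6}$$

$$R_{ij}=-\theta^2\,\mathbb E\left[\mathbf 1_{\{i,j\notin S\}}\frac{V_{ij}}{V_{ii}V_{jj}-V_{ij}^2}\right]\qquad(i\ne j). \tag{7}$$

For $i,j\notin S$, including $i=j$, define

$$\rho_{ij}=\frac{V_{ij}-\epsilon p\,\delta_{ij}}{\sqrt{V_{ii}V_{jj}}},\qquad H_{ij}=\frac{\theta^2}{\sqrt{V_{ii}V_{jj}}}\sum_{t\ge1}\rho_{ij}^{2t+1}.$$

Set the other entries of $H$ to zero. The matrix $\rho$ is positive semidefinite with diagonal entries below one. So the series converges, and $H\succeq0$ by the Schur product theorem.

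Expanding (7) as a geometric series shows that

$$D:=R+\mathbb E[\Omega V\Omega+H]$$

is diagonal. Moreover, $(\Omega V\Omega)_{jj}=\theta\omega_j$ and $H_{jj}\le\theta^2/(\epsilon p)$. Hence $R_{jj}\le D_{jj}\le R_{jj}+O(p)\le2/\epsilon$.

By (6), for all vectors $a$ and $w$,

$$(a+Kw)^\top R(a+Kw)-w^\top Kw=a^\top(D-\mathbb EH)a-\mathbb E\big[(w-\Omega a)^\top V(w-\Omega a)\big].$$

The event $S=\emptyset$ has positive probability, so $\mathbb EV\succ0$ and hence $T\succ K$. Maximizing both sides over $w$ gives

$$a^\top(T-K)^{-1}a=a^\top(D-\mathbb EH)a-\min_w\mathbb E\big[(w-\Omega a)^\top V(w-\Omega a)\big]. \tag{8}$$

Since $\Theta=T-K+\epsilon pI$, it follows that

$$0\prec\Theta^{-1}\preceq(T-K)^{-1}\preceq D,\qquad\|(T-K)^{-1}-\Theta^{-1}\|=O(p).$$

*Step 2: parts (i) and (ii).* By (6), $(RK)_{jj}=p$. Thus $(R\Sigma)_{jj}=p-\epsilon pR_{jj}$, which proves (i).

Cauchy–Schwarz gives $\mathbb EV_{jj}\cdot\mathbb E\omega_j\ge p(1-p)$. Therefore

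$$p(1-p)\operatorname{tr}D^{-1}\le\operatorname{tr}(K-KRK)\le\operatorname{tr}(\Sigma-\Sigma R\Sigma)+\epsilon\alpha k.$$

The right side is $O(k)$ and $p\to0$, so (ii) follows.

*Step 3: fluctuations of $\omega$.* Let $\Gamma$ be the covariance matrix of $\omega$. Adding an index $l$ to $S$ decreases every $V_{jj}$, and the total decrease is $(V^2)_{ll}/V_{ll}\le\|K\|$. It therefore changes $\omega$ by $O(1/p)$ in the $\ell_1$ norm. For $\|v\|_\infty=O(1)$, the Efron–Stein inequality gives

$$v^\top\Gamma v=\operatorname{Var}(v^\top\omega)=O(pd\cdot p^{-2})=O(d^2/k).$$

Averaging over $v$ distributed as $\omega-\mathbb E\omega$ gives $\|\Gamma\|_F^2=O(d^2/k)$. Separating diagonal and off-diagonal entries and using (5), we obtain

$$\|P\odot\Gamma\|_F^2\le O(k^2/d)+o(k^2/d^2)\,\|\Gamma\|_F^2=o(k). \tag{9}$$

*Step 4: the remainder $H$.* For distinct $i,j\notin S$, we have $V_{ii}V_{jj}-V_{ij}^2\ge(\epsilon p)^2$. Hence

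$$|H_{ij}|=\frac{\theta^2|V_{ij}|^3}{V_{ii}V_{jj}(V_{ii}V_{jj}-V_{ij}^2)}\le\frac{\theta^2V_{ij}^2}{(\epsilon p)^3}.$$

These entries sum to $O(\|K\|_F^2/p)=O(d)$. By (5) and $H_{jj}=O(p)$,

$$\sum_{i,j}|P_{ij}H_{ij}|=o(k). \tag{10}$$

*Step 5: part (iii).* Let $J$ be diagonal with $\|J\|=O(1)$. Apply (8) to each column $a$ of $JA$, with the trial vector $w=(\mathbb E\Omega)a$, and use $V\preceq K$. By (9) and (10),

$$\operatorname{tr}\big(A^\top J(D-\Theta^{-1})JA\big)\le\sum_{i,j}J_{ii}J_{jj}P_{ij}\big(K_{ij}\Gamma_{ij}+\mathbb EH_{ij}\big)+O(pk)=o(k).$$

The matrix $D-\Theta^{-1}$ is positive semidefinite and bounded, so $\|(D-\Theta^{-1})JA\|_F^2=o(k)$. Take $J=I,D,D^2,\ldots$ and telescope. This gives $\|(\Theta^{-t}-D^t)A\|_F^2=o(k)$ for each fixed $t$. Together with (5), it proves (iii) for polynomials. Uniform approximation proves it for continuous $f$. ∎

### C. A Trace Inequality

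The constant $\alpha_2$ enters the converse through the next lemma. The matrices in it need not commute.

**Lemma 2.** *Let $\Sigma\succeq0$ and $\Theta\succ0$ be arbitrary, and put $T=\Sigma+\Theta$ and $R=T^{-1}$. There is a matrix $U\succeq0$ such that*

$$U\succeq T^{1/2}-2\alpha_2\Theta^{1/2},\qquad \operatorname{tr}U\le\operatorname{tr}\Sigma^{1/2}-2\operatorname{tr}(\Sigma R\Theta R\Sigma)^{1/2}.$$

*Proof.* Operations on vectors are entrywise. By simultaneous diagonalization, there are an invertible $B$ and vectors $x,y\ge0$ with $x^2+y^2=\mathbf1$ such that

$$T=BB^\top,\qquad\Sigma=B\operatorname{diag}(x^2)B^\top,\qquad\Theta=B\operatorname{diag}(y^2)B^\top.$$

For $v\ge0$, define

$$\mathcal F(v)=\big(B\operatorname{diag}(v^2)B^\top\big)^{1/2},\qquad\nu(v)=\operatorname{tr}\mathcal F(v).$$

Then $(\Sigma R\Theta R\Sigma)^{1/2}=\mathcal F(x^2y)$. The map $\mathcal F$ is increasing, because the square root is operator monotone. The function $\nu$ is convex and homogeneous, because it is the nuclear norm of $B\operatorname{diag}(v)$.

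The function $\nu$ is also submodular:

$$\nu(\min(v,w))+\nu(\max(v,w))\le\nu(v)+\nu(w). \tag{11}$$

To see this, let $b_i$ be the columns of $B$ and put $q_i=v_i^2$. Then

$$\nu(v)=\frac1\pi\int_0^\infty\log\det\Big(I+t^{-2}\sum_iq_ib_ib_i^\top\Big)\,dt.$$

The mixed derivative of the integrand in $q_i$ and $q_j$ is $-\big(b_i^\top(t^2I+\sum_lq_lb_lb_l^\top)^{-1}b_j\big)^2\le0$. This implies (11).

The function $\varphi(t)=2t/(1+t^2)$ is concave on $[0,1]$. The positive measure $d\mu=-\varphi''(t)\,dt$ on $[0,1]$ satisfies

$$\int d\mu=2,\qquad\int t\,d\mu=1,\qquad\int\min(t,s)\,d\mu(t)=\varphi(\min(s,1)).$$

Define

$$g=\int\min(tx,y)\,d\mu(t),\qquad \bar g=\int\max(tx,y)\,d\mu(t)+(2\alpha_2-2)y.$$

Then $g+\bar g=x+2\alpha_2y$. The triangle inequality for $\nu$ and (11) give

$$\nu(g)+\nu(\bar g)\le\nu(x)+2\alpha_2\nu(y). \tag{12}$$

If $y_i\le x_i$, then $g_i=2x_i^2y_i$. Otherwise $g_i=x_i$. In both cases $2x_i^2y_i\le g_i\le x_i$, and so $\bar g\ge2\alpha_2y$.

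We also have $\bar g\ge\mathbf1$. If $y_i>x_i$, then $\bar g_i=2\alpha_2y_i>1$. If $y_i\le x_i$, the claim reads

$$\alpha_2\ge x_i^2+\frac{1-x_i}{2y_i},$$

which is (4) with $u=x_i^2$.

Take $U=\mathcal F(\bar g)-2\alpha_2\mathcal F(y)$. The two lower bounds on $\bar g$ give the two lower bounds on $U$. The trace bound follows from (12) and $g\ge2x^2y$. ∎

### D. A Lower Bound on the Total Cost

From here on, constants in $O(\cdot)$ depend only on $\alpha$. Each estimate holds for fixed $\epsilon$ and all sufficiently large $k$.

**Lemma 3.** *Suppose the hypotheses of Lemma 1 hold and $N(\Sigma)\le2k$. Put $b=\operatorname{tr}\big(P\min(\Theta,1/\epsilon)^\beta\big)$, where the minimum acts on eigenvalues. Then*

$$N(\Sigma)+L\operatorname{tr}\Sigma^\beta\ge(L+1)k+Lc_L(\alpha-\alpha_L)\,b-O(\sqrt\epsilon\,k).$$

*Proof.* We first find a matrix $U\succeq0$ such that

$$U\succeq T^\beta-c_L\alpha_L\Theta^\beta,\qquad\operatorname{tr}U\le\operatorname{tr}\Sigma^\beta-c_L\,p\operatorname{tr}D^{-\beta}+O(\sqrt\epsilon\,k). \tag{13}$$

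For $L=1$, take $U=\Sigma R\Sigma=T-2\Theta+\Theta R\Theta$ and use Lemma 1(ii).

For $L=2$, we have $c_2=2$, and we take $U$ from Lemma 2. By Lemma 1(i),

$$p\operatorname{tr}D^{-1/2}-\sqrt{2\epsilon}\,\alpha k\le\operatorname{tr}(D^{-1/2}R\Sigma)\le\operatorname{tr}(\Sigma RD^{-1}R\Sigma)^{1/2}\le\operatorname{tr}(\Sigma R\Theta R\Sigma)^{1/2}.$$

The second step bounds a trace by a nuclear norm, and the third uses $D^{-1}\preceq\Theta$. This proves (13).

Lemma 1(iii) with $f(t)=\max(t,\epsilon)^{-\beta}$ gives

$$p\operatorname{tr}D^{-\beta}\ge\alpha b-o(k). \tag{14}$$

The scalar inequality $t^{-1}+Lt^\beta\ge L+1$, applied to $T$, and (13) give

$$(L+1)I\preceq R+Lc_L\alpha_L\Theta^\beta+LU.$$

Let $\Pi$ be the spectral projection of $\Theta$ for $(0,1/\epsilon]$. Evaluate the last inequality on the columns of $\Pi A$ and sum. Since $R\preceq\Theta^{-1}$,

$$\|R^{1/2}\Pi A\|_F\le\sqrt{N(\Sigma)}+\sqrt{\epsilon\operatorname{tr}P}.$$

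We obtain

$$(L+1)\operatorname{tr}(P\Pi)\le N(\Sigma)+Lc_L\alpha_L\operatorname{tr}(P\Pi\Theta^\beta)+L\operatorname{tr}U+O(\sqrt\epsilon\,k).$$

Add $(L+1)\operatorname{tr}(P(I-\Pi))$ to both sides and use $L+1\le Lc_L\alpha_L\epsilon^{-\beta}$. This gives

$$(L+1)k\le N(\Sigma)+Lc_L\alpha_Lb+L\operatorname{tr}U+O(\sqrt\epsilon\,k).$$

Substituting (13) and (14) finishes the proof. ∎

### E. Proof of Part (b)

*Step 1: uniform convergence.* Write $\mathbb E_n$ for the average over rows. Consider the two quadratic forms

$$x_i^\top R_{S_i}x_i\qquad\text{and}\qquad\|\Sigma^{1/2}(R_{S_i}-R)x_i\|^2.$$

With probability tending to one, their averages are within $\epsilon k$ of their expectations for all $0\preceq\Sigma\preceq4k^2I$ simultaneously.

Indeed, both forms are at most $4\|x_i\|^2/(\epsilon p)$, so their subexponential norms are $O(d/\epsilon)$. For fixed $\Sigma$, Bernstein's inequality bounds the probability of a deviation of $\epsilon k/2$ by $2\exp(-c\epsilon^4nk^2/d^2)$. Both forms are Lipschitz in $\Sigma$ with constant $d^{O(1)}\|x_i\|^2$. A net of size $\exp(O(d^2\log d))$ therefore suffices, and (1) makes the union bound tend to zero.

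*Step 2: the Gram matrix of a minimizer.* Let $\hat X$ be a global minimizer. Comparing it with $X$ and using the assumption on $\lambda$, we get

$$\Phi(\hat X)\le k+o(k),\qquad\frac1n\|(X-\hat X)\odot M\|_F^2=o(pk).$$

Put $\bar\Sigma=(\hat X^\top\hat X/n)^{1-\gamma}$. Write the rows of $\hat X$ as $\hat x_i=\bar\Sigma^{1/2}\xi_i$, with $\xi_i$ in the range of $\bar\Sigma$. Then

$$\operatorname{tr}\bar\Sigma^\beta=\mathbb E_n\|\xi_i\|^2=\Phi(\hat X).$$

In particular, $\|\bar\Sigma\|\le4k^2$. Define

$$\mathcal J_i(\xi)=\|\xi\|^2+\frac{\|(x_i-\bar\Sigma^{1/2}\xi)_{S_i}\|^2}{\epsilon p}.$$

Its minimum is $x_i^\top R_{S_i}(\bar\Sigma)x_i$, and $\mathbb E_n\mathcal J_i(\xi_i)\le k+o(k)$. Step 1 therefore gives $N(\bar\Sigma)\le k+O(\epsilon k)$.

*Step 3: removing large eigenvalues.* Obtain $\Sigma$ from $\bar\Sigma$ by replacing the eigenvalues above $\epsilon^{-8}$ with zero. There are at most $2\epsilon^4k$ of them. The matrix $R_S(\Sigma)-R_S(\bar\Sigma)$ is then positive semidefinite, with rank at most $2\epsilon^4k$ and norm at most $1/(\epsilon p)$. By (5), $\mathbb E\|P_{SS}\|_F^2=O(p^2k)$. Cauchy–Schwarz now gives

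$$0\le N(\Sigma)-N(\bar\Sigma)=O(\epsilon k).$$

Apply Lemma 3 to $\Sigma$. Because $\alpha>\alpha_L$, it yields $N(\Sigma)\ge k-O(\sqrt\epsilon\,k)$ and $b=O(\sqrt\epsilon\,k)$.

All these estimates are uniform over the minimizers. We may thus let $\epsilon\to0$ sufficiently slowly and conclude that

$$N(\Sigma)=k+o(k),\qquad N(\bar\Sigma)=k+o(k),\qquad b=o(k). \tag{15}$$

Below, $R_S$, $R$ and $\Theta$ refer to $\Sigma$.

Let $\tilde\xi_i=\Sigma^{1/2}R_{S_i}x_i$. Direct substitution gives $\mathcal J_i(\tilde\xi_i)=x_i^\top R_{S_i}x_i$. By (15) and Step 1, both $\xi_i$ and $\tilde\xi_i$ minimize $\mathcal J_i$ up to an average excess of $o(k)$. Strong convexity implies

$$\mathbb E_n\|\xi_i-\tilde\xi_i\|^2=o(k). \tag{16}$$

*Step 4: identifying the minimizer.* Call a matrix *negligible* if it is the sum of a matrix of rank $o(k)$ and a matrix of squared Frobenius norm $o(k)$. Put $G=\Sigma^{1/2}RA$ and $Y=\Sigma^{1/2}G$. Since $R^{-1}=\Sigma+\Theta$,

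$$A=Y+\Theta RA,\qquad N(\Sigma)=\|G\|_F^2+\|\Theta^{1/2}RA\|_F^2.$$

Let $\Pi$ be the spectral projection of $\Theta$ for $(0,\eta]$, where $\eta\to0$ so slowly that $b/\eta^\beta=o(k)$. Then

$$\|A-\Pi Y\|_F^2=\|(I-\Pi)A\|_F^2+\|\Pi\Theta RA\|_F^2\le b/\eta^\beta+\eta N(\Sigma)=o(k).$$

So all but $o(k)$ eigenvalues of the $k\times k$ matrix $Y^\top\Pi Y$ are $1+o(1)$. Using (3), we get

$$k-o(k)\le\operatorname{tr}(Y^\top Y)^\gamma\le\frac{\|G\|_F^2+L\operatorname{tr}\Sigma^\beta}{L+1}\le k+o(k). \tag{17}$$

This has two consequences.

First, $(I-\Pi)Y$ is negligible. Otherwise, along a subsequence, it has at least $ck$ singular values above some constant $c>0$. By Weyl's inequality, $Y^\top Y$ then has $ck-o(k)$ eigenvalues above $1+c^2-o(1)$. All but $o(k)$ of its other eigenvalues are at least $1-o(1)$, which contradicts (17). It follows that $Y-A$ is negligible.

Second, (17) gives $\|G\|_F^2\ge k-o(k)$. For a fresh row $x=Az$ with a fresh index set $S$,

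$$\mathbb E\|\Sigma^{1/2}(R_S-R)x\|^2=\mathbb E\|\Sigma^{1/2}R_Sx\|^2-\|G\|_F^2\le N(\Sigma)-\|G\|_F^2=o(k).$$

Let $\Xi$ have rows $(\xi_i-Gz_i)/\sqrt n$. Step 1 and (16) show that $\|\Xi\|_F^2=o(k)$.

Since $\bar\Sigma^{1/2}G=Y$, we have

$$\frac{\hat X-X}{\sqrt n}=\Xi\bar\Sigma^{1/2}+\frac{Z_\star}{\sqrt n}(Y-A)^\top.$$

The second term is negligible. For the first, split the eigenvalues of $\bar\Sigma$ at a level $t\to\infty$ chosen so that $t\|\Xi\|_F^2=o(k)$. The part above $t$ has rank at most $2k/t^\beta=o(k)$. The part below contributes squared Frobenius norm $o(k)$.

*Step 5: capping.* We have shown that $\hat X=X+E_1+E_2$, where $\|E_1\|_F^2=o(nk)$ and $\operatorname{rank}E_2=o(k)$. The map $\operatorname{cap}$ is the Euclidean projection onto a convex set, so

$$\|\operatorname{cap}\hat X-\operatorname{cap}(X+E_2)\|_F\le\|E_1\|_F.$$

At most $\operatorname{rank}E_2$ singular values of $X+E_2$ exceed $2\sqrt n$. Hence $\operatorname{cap}(X+E_2)-X$ has rank $o(k)$ and spectral norm at most $4\sqrt n$. Therefore $\|\operatorname{cap}\hat X-X\|_F^2=o(nk)$, which proves (b). ∎
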